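# Monotone and Accretive Vector Fields beyond Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** We compare monotone and accretive vector fields with closed, weakly convex domain on complete Riemannian manifolds. Without any curvature assumption, we prove that the range of $\exp(rA)$ contains the domain of a maximal monotone field $A$ for every $r>0$, and that an everywhere defined monotone field is maximal if and only if all these ranges are the whole manifold. If the sectional curvature is at most $\kappa\ge0$, and either the domain is totally convex or the injectivity radius is at least $\pi/\sqrt\kappa$, then monotonicity is equivalent to a sharp inequality that reduces to accretivity for $\kappa=0$. Two converse results are obtained. The exponential map carries the graph of every maximal monotone field bijectively onto the manifold exactly when the manifold is simply connected and has no focal points. Local accretivity always implies accretivity exactly when the manifold is Hadamard, which answers a question of Wang, López, Martín-Márquez and Li.

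**Keywords** Riemannian manifold · Monotone vector field · Accretive vector field · Resolvent · Focal point · Singularity · Convex function

## 1 Introduction

Two facts underlie the use of resolvents in a Hilbert space. An operator $A$ is monotone if and only if it is accretive, that is, $I+rA$ does not decrease distances for any $r>0$. A monotone operator is maximal if and only if $I+rA$ is onto; see [1, 2].

Monotone vector fields on Riemannian manifolds were introduced in [3, 4]. In this setting $I+rA$ is replaced by the map

$$\Phi_r(x,u):=\exp_x(ru),\qquad u\in A(x),$$

defined on the graph of $A$. Wang, López, Martín-Márquez and Li [5, Theorem 4.6] carried both facts over to Hadamard manifolds. They proved that a field with closed convex domain is (strongly) monotone if and only if it is (strongly) accretive. They also proved that an accretive field for which $\Phi_1$ is onto is maximal monotone, and that the converse holds for everywhere defined fields. In [5, Remark 4.7] they asked whether local accretivity implies accretivity on a general Riemannian manifold.

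Much of the related work retains nonpositive curvature. Singularities and resolvents on Hadamard manifolds are studied in [6, 7], and monotone fields on CAT(0) spaces in [8]. Chaipunya [9] recently proved surjectivity for everywhere defined maximal monotone fields on a class of proper CAT(0) spaces. When positive curvature is allowed, Li and Yao [10] and Li, Wang, López and Yao [11] construct resolvents under an upper curvature bound, with the step size restricted in terms of that bound. Proximal maps of convex functions on CAT($\kappa$) spaces are treated in [12, 13]. For smooth fields, Arnold et al. [14] show that the implicit Euler map, when it is defined, is nonexpansive in nonpositive curvature. They also observe that it can be expansive and multivalued on the sphere. Step size bounds for the explicit method in constant curvature are given in [15].

Our aim is to extend [5, Theorem 4.6] beyond Hadamard manifolds and to find the geometric hypothesis that each of its conclusions requires. As in [5], the manifold $M$ is complete and finite-dimensional, and the domain $D(A)$ is closed and weakly convex. There turn out to be three levels.

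1. *Solvability needs no hypothesis on $M$.* If $A$ is maximal monotone, then the range of $\Phi_r$ contains $D(A)$ for every $r>0$. When $D(A)=M$, this property characterizes maximality among monotone fields.
2. *Unique solvability corresponds to the absence of focal points.* The maps $\Phi_r$ are bijections onto $M$ for all maximal monotone fields if and only if $M$ is simply connected and has no focal points. Such manifolds can have curvature of both signs [16].
3. *Accretivity corresponds to an upper curvature bound.* We introduce $\kappa$-accretivity, which is accretivity when $\kappa=0$. It is equivalent to monotonicity for all fields if and only if the curvature is at most $\kappa$ and the injectivity radius is at least $\pi/\sqrt\kappa$. For fields with totally convex domain the curvature bound alone suffices.

The existence proof adapts the partition of unity argument of Debrunner and Flor [17]. We apply it on a set of geodesics rather than on a set of points, so that the cut locus plays no role. The differential inequality behind the third result is a form of an estimate of Jäger and Kaul [18] from the theory of harmonic maps.

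Section 2 collects the geometric tools. Section 3 contains the first two results. In Sect. 4 we prove the third and answer the question of [5]. Section 5 gives a consequence for singularities of strongly monotone fields. In Sect. 6 we show that, on a manifold carrying a smooth exhaustion function with positive definite Hessian, nonpositive curvature is necessary for accretivity even if only gradients of smooth convex functions are considered.

## 2 Preliminaries

Throughout, $M$ is a complete, connected, smooth, finite-dimensional Riemannian manifold without boundary. We write $K$ for its sectional curvature and $\operatorname{inj}M$ for its injectivity radius, and we refer to [19] for standard facts. Geodesics are parametrized on $[0,1]$ unless another interval is indicated, and they need not be minimal. The length of $\gamma$ is $l(\gamma)$, and $P_\gamma$ is parallel transport from $\gamma(0)$ to $\gamma(1)$. For $v\in T_xM$ we put $\gamma_v(t):=\exp_x tv$ and $E(v):=(x,\exp_xv)$. For $\kappa\ge0$ we put $\pi_\kappa:=\pi/\sqrt\kappa$, with $\pi_0:=+\infty$.

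For each $x\in M$ we fix an open ball $\mathbf B_x$ centered at $x$, small enough to have the following properties. Any $y,z\in\mathbf B_x$ are joined by a unique minimal geodesic, which lies in $\mathbf B_x$. Its initial velocity $\exp_y^{-1}z$ is smooth in $(y,z)$. The function $d^2(\cdot,z)$ has positive definite Hessian on $\mathbf B_x$.

The next proposition follows from Rauch's comparison theorem and Klingenberg's lemma [19, Chaps. 10 and 13].

**Proposition 2.1** *Suppose that $K\le\kappa$, where $\kappa\ge0$.*

(i) *The map $E:TM\to M\times M$ is a local diffeomorphism at each $v$ with $\|v\|<\pi_\kappa$.*

(ii) *If the injectivity radius at $p$ is $\ell<\pi_\kappa$, then there is a geodesic loop of length $2\ell$ based at $p$.*

A set $C\subset M$ is *weakly convex* iff any two of its points are joined by a minimal geodesic of $M$ lying in $C$. It is *totally convex* iff it contains every geodesic with endpoints in $C$. We need the structure theorem of Cheeger and Gromoll.

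**Proposition 2.2** [20, Lemma 1.5 and Theorem 1.6] *A nonempty, closed, weakly convex set $C$ is the closure of an embedded, totally geodesic submanifold $N$ that is open in $C$. If $\gamma:[0,1]\to C$ is a geodesic with $\gamma(0)\in N$, then $\gamma([0,1))\subset N$.*

We call $N$ the *relative interior* of $C$. For $x\in C$ define the cones

$$F_x:=\{t\exp_x^{-1}y:\ t>0,\ y\in C\cap\mathbf B_x\},\qquad F_x^\circ:=\{t\exp_x^{-1}y:\ t>0,\ y\in N\cap\mathbf B_x\}.$$

The cone $F_x$ contains the initial velocity of every geodesic in $C$ starting at $x$. If $x\in N$, then $F_x=T_xN$. The following lemma records what we need from the description of tangent cones in [20].

**Lemma 2.3** *Let $\gamma:[0,1]\to C$ be a geodesic from $q\in N$ to $x$, and let $V:=P_\gamma(T_qN)$.*

(i) *The set $\operatorname{cl}F_x$ is a convex cone contained in $V$.*

(ii) *The set $F_x^\circ$ is open in $V$ and contains $-\gamma'(1)$.*

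(iii) *If $x\notin N$, then $\gamma'(1)\notin\operatorname{cl}F_x$.*

*Proof* (i) Let $\zeta_1,\zeta_2\in F_x$. For small $t\ge0$, the midpoint of $\exp_xt\zeta_1$ and $\exp_xt\zeta_2$ belongs to $C$. Its velocity at $t=0$ is $(\zeta_1+\zeta_2)/2$. Hence $\operatorname{cl}F_x$ is convex. For $t<1$ we have $\gamma(t)\in N$, and the spaces $T_{\gamma(t)}N$ are parallel along $\gamma$. If $y\in C\cap\mathbf B_x$, then $\exp_{\gamma(t)}^{-1}y\in T_{\gamma(t)}N$ for $t<1$ close to $1$. Letting $t\to1$ gives $F_x\subset V$.

(ii) The submanifold $\exp_x^{-1}(N\cap\mathbf B_x)$ lies in $V$ and has the same dimension as $V$, so it is open in $V$. It contains $-(1-t)\gamma'(1)$ for $t<1$ close to $1$.

(iii) Suppose that $\gamma'(1)\in\operatorname{cl}F_x$. By (i) and (ii), there is $\zeta\in F_x$ with $-\zeta\in F_x^\circ$. Then, for some $t_1,t_2>0$, the geodesic $\gamma_\zeta|_{[-t_1,t_2]}$ starts in $N$ and lies in $C$. Proposition 2.2 gives $x\in N$. □

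## 3 Maximal Monotone Vector Fields on Riemannian Manifolds

Let $\mathcal X(M)$ be the class of set-valued vector fields $A$, with $A(x)\subset T_xM$, whose domain $D(A):=\{x:A(x)\ne\emptyset\}$ is nonempty, closed and weakly convex. The graph of $A$ is denoted by $G(A)$, and $\Phi_r:G(A)\to M$ is the map defined in the introduction. The cones $F_x$ and $F_x^\circ$ will always refer to $C=D(A)$.

**Definition 3.1** Let $A\in\mathcal X(M)$ and $\alpha\ge0$. The field $A$ is called

(a) *$\alpha$-strongly monotone* iff, for every geodesic $\gamma$ in $D(A)$,

$$\langle v,\gamma'(1)\rangle-\langle u,\gamma'(0)\rangle\ge\alpha\, l^2(\gamma)\quad\text{for all }u\in A(\gamma(0)),\ v\in A(\gamma(1)),\tag{1}$$

and *monotone* iff this holds with $\alpha=0$;

(b) *maximal monotone* iff it is monotone and $u\in A(x)$ whenever $x\in D(A)$ and $u\in T_xM$ satisfy $\langle u,\gamma'(0)\rangle\le\langle v,\gamma'(1)\rangle$ for all geodesics $\gamma$ in $D(A)$ starting at $x$ and all $v\in A(\gamma(1))$.

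In [5] the implication in (b) is imposed at every $x\in M$. That requirement implies ours, and the two agree when $D(A)=M$. Summing (1) over a fine subdivision of $\gamma$ shows that it suffices to check (1) for short geodesics near each point [5, Theorem 3.5].

For a monotone $A\in\mathcal X(M)$ and $x\in D(A)$, let $\bar A(x)$ be the set of all $u\in T_xM$ such that

$$\langle u,\exp_x^{-1}y\rangle+\langle w,\exp_y^{-1}x\rangle\le0\quad\text{for all }y\in D(A)\cap\mathbf B_x,\ w\in A(y).\tag{2}$$

Put $\bar A(x):=\emptyset$ for $x\notin D(A)$.

**Lemma 3.2** *Let $A\in\mathcal X(M)$ be monotone.*

(i) *The field $\bar A$ is a maximal monotone extension of $A$, and $A$ is maximal monotone if and only if $A=\bar A$.*

(ii) *The graph of $\bar A$ is closed, and $\bar A(x)$ is invariant under the addition of vectors orthogonal to $F_x$.*

(iii) *If $x_j\to x$, $a_j\in A(x_j)$, $\|a_j\|\to\infty$ and $a_j/\|a_j\|\to e$, then $\langle e,\zeta\rangle\le0$ for all $\zeta\in F_x$.*

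*Proof* (i) Clearly $A\subset\bar A$. Let $\gamma$ be a geodesic in $D(A)$, and let $u\in\bar A(\gamma(0))$ and $v\in\bar A(\gamma(1))$. For small $t>0$ choose $w_1\in A(\gamma(t))$ and $w_2\in A(\gamma(1-t))$. By (2) and the monotonicity of $A$,

$$\langle u,\gamma'(0)\rangle\le\langle w_1,\gamma'(t)\rangle\le\langle w_2,\gamma'(1-t)\rangle\le\langle v,\gamma'(1)\rangle.$$

Thus $\bar A$ is monotone. It follows that the vectors satisfying the premise of Definition 3.1(b), for $A$ or for $\bar A$, are exactly the elements of $\bar A(x)$.

(ii), (iii) Let $(x_j,a_j)\in G(\bar A)$ with $x_j\to x$, and let $y,w$ be as in (2). For large $j$, monotonicity gives $\langle a_j,\exp_{x_j}^{-1}y\rangle+\langle w,\exp_y^{-1}x_j\rangle\le0$. Passing to the limit proves closedness. Dividing first by $\|a_j\|$ proves (iii). The invariance is evident from (2). □

Both existence results of this section rest on the next lemma.

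**Lemma 3.3** *Let $A\in\mathcal X(M)$ be maximal monotone, and let $N$ be the relative interior of $C:=D(A)$. Let $q\in N$, $a\in A(q)$ and $R>0$, and put*

$$\Sigma:=\{v\in T_qN:\ \|v\|\le R,\ \gamma_v([0,1])\subset C\}.$$

*Let $h:\Sigma\to TM$ be continuous, with $h(v)\in T_{\gamma_v(1)}M$. Suppose that*

$$\langle h(v),\gamma_v'(1)\rangle\le-R\|a\|\quad\text{whenever }v\in\Sigma\text{ and }\|v\|=R.\tag{3}$$

*Then $h(v)\in A(\gamma_v(1))$ for some $v\in\Sigma$.*

*Proof* If $\dim N=0$, then $A(q)=T_qM$ and there is nothing to prove. Let $\dim N\ge1$, write $x_v:=\gamma_v(1)$, and suppose that $h(v)\notin A(x_v)$ for every $v\in\Sigma$.

Fix $v_0\in\Sigma$. Since $A=\bar A$, there are $y\in C\cap\mathbf B_{x_{v_0}}$ and $w\in A(y)$ such that

$$\langle h(v),\exp_{x_v}^{-1}y\rangle+\langle w,\exp_y^{-1}x_v\rangle>0$$

for $v=v_0$, and hence for all $v$ in a neighbourhood of $v_0$ in $\Sigma$. For these $v$, monotonicity yields

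$$\langle h(v)-b,\exp_{x_v}^{-1}y\rangle>0\quad\text{for all }b\in A(x_v).$$

Cover the compact set $\Sigma$ by finitely many such neighbourhoods, with associated points $y_i$, and take a subordinate partition of unity $\{\chi_i\}$. The continuous map $\xi(v):=\sum_i\chi_i(v)\exp_{x_v}^{-1}y_i$ satisfies

$$\xi(v)\in\operatorname{cl}F_{x_v}\quad\text{and}\quad\langle h(v)-b,\xi(v)\rangle>0\quad\text{for all }b\in A(x_v).\tag{4}$$

Here we used Lemma 2.3(i). By the same lemma, $\eta(v):=P_{\gamma_v}^{-1}\xi(v)$ belongs to $T_qN$. Since $A(x_v)\ne\emptyset$, (4) shows that $\eta$ has no zero.

Let $\Omega:=\{v\in T_qN:\|v\|<R,\ \gamma_v([0,1])\subset N\}$. This is the intersection of an open ball with the domain of the exponential map of $N$ at $q$. It is therefore a bounded open neighbourhood of $0$ in $T_qN$, and $\operatorname{cl}\Omega\subset\Sigma$. The Brouwer degree of $\eta$ on $\Omega$ at $0$ vanishes, whereas that of $-\mathrm{id}$ does not. Hence the linear homotopy between these maps has a zero on $\partial\Omega$. This gives $v\in\partial\Omega$ and $\lambda>0$ with $\eta(v)=\lambda v$, that is,

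$$\xi(v)=\lambda\gamma_v'(1).$$

If $\|v\|=R$, choose $b\in A(x_v)$. Then (4) and monotonicity along $\gamma_v$ give

$$\langle h(v),\gamma_v'(1)\rangle>\langle b,\gamma_v'(1)\rangle\ge\langle a,v\rangle\ge-R\|a\|,$$

contrary to (3). If $\|v\|<R$, then $x_v\notin N$, by Proposition 2.2 and because $v\notin\Omega$. Now $\gamma_v'(1)\in\operatorname{cl}F_{x_v}$ contradicts Lemma 2.3(iii). □

**Theorem 3.4** *Let $A\in\mathcal X(M)$ be maximal monotone, and let $r>0$ and $p\in D(A)$. Then there is $(x,u)\in G(A)$ such that*

$$\exp_x(ru)=p\quad\text{and}\quad\gamma_{ru}([0,1])\subset D(A).\tag{5}$$

*If $A$ is $\alpha$-strongly monotone, where $\alpha\ge0$, then every $(x,u)\in G(A)$ satisfying (5) obeys*

$$(1+\alpha r)\|u\|\le\|a\|\quad\text{for all }a\in A(p).\tag{6}$$

*Proof* Inequality (1) along $\gamma_{ru}$ gives $r\|a\|\|u\|-r\|u\|^2\ge\alpha r^2\|u\|^2$. This proves (6), and it does not use maximality.

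To prove existence, fix $a\in A(p)$ and let $N$ be the relative interior of $D(A)$. Suppose first that $p\in N$. Apply Lemma 3.3 with $q=p$, $R>r\|a\|$ and $h(v):=-\gamma_v'(1)/r$. Condition (3) holds because its left-hand side equals $-R^2/r$. For the resulting $v$, the pair $(\gamma_v(1),h(v))$ satisfies (5).

Now let $p\notin N$. Let $\gamma$ be the minimal geodesic from a point $q\in N\cap\mathbf B_p$ to $p$. Put $p_j:=\gamma(t_j)\in N$, where $t_j\uparrow1$. By Lemma 3.2(ii), we can choose $a_j\in A(p_j)\cap T_{p_j}N$.

We claim that $\{a_j\}$ is bounded. Otherwise, along a subsequence, $\|a_j\|\to\infty$ and $a_j/\|a_j\|$ tends to a unit vector $e\in V:=P_\gamma(T_qN)$. By Lemma 3.2(iii), $\langle e,\cdot\rangle\le0$ on $F_p^\circ$. On the other hand, $\langle a_j,\gamma'(t_j)\rangle\le\langle a,\gamma'(1)\rangle$, so $\langle e,-\gamma'(1)\rangle\ge0$. By Lemma 2.3(ii), the linear functional $\langle e,\cdot\rangle$ thus attains its maximum over a nonempty open subset of $V$. Hence it vanishes on $V$, which is absurd.

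By the first case, there are $(x_j,u_j)\in G(A)$ satisfying (5) with $p_j$ in place of $p$. By (6), $\|u_j\|\le\|a_j\|$ and $d(x_j,p_j)\le r\|a_j\|$. So a subsequence of $(x_j,u_j)$ converges. Its limit satisfies (5), because $G(A)$ and $D(A)$ are closed. □

We obtain Minty's theorem on an arbitrary complete manifold.

**Theorem 3.5** *A monotone vector field $A$ with $D(A)=M$ is maximal monotone if and only if $\Phi_r$ maps $G(A)$ onto $M$ for every $r>0$.*

*Proof* Necessity is contained in Theorem 3.4. For sufficiency, let $u\in\bar A(x)$ and put $p_r:=\exp_x(ru)$. Choose $(y_r,v_r)\in G(A)$ with $\exp_{y_r}(rv_r)=p_r$. Since $F_x=T_xM$, Lemma 3.2(iii) shows that $A$ is bounded near $x$. By (6), $v_r$ stays bounded as $r\to0$.

For small $r$, therefore, $p_r,y_r\in\mathbf B_x$, and the function $\varphi:=\frac12d^2(\cdot,p_r)$ satisfies

$$ru=-\nabla\varphi(x),\qquad rv_r=-\nabla\varphi(y_r).$$

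Let $\gamma$ be the minimal geodesic from $x$ to $y_r$. Monotonicity of $\bar A$ gives $(\varphi\circ\gamma)'(1)\le(\varphi\circ\gamma)'(0)$. As $\varphi$ has positive definite Hessian on $\mathbf B_x$, the geodesic $\gamma$ is constant. Thus $u=v_r\in A(x)$, and $A=\bar A$. □

The hypothesis $p\in D(A)$ cannot be dropped from Theorem 3.4.

*Example 3.1* On the unit sphere of $\mathbb R^3$ consider the rotation field $X(x):=e_3\times x$. The function $\langle X,\gamma'\rangle$ is constant along every geodesic $\gamma$. Let $A$ be the restriction of $X$ to a cap $\{x_3\ge c\}$, where $0<c<1$. If $u\in\bar A(x)$, then $\langle u-X(x),\zeta\rangle\le0$ for all $\zeta\in F_x$. Since $\pm X(x)\in\operatorname{cl}F_x$, we get $\langle u,X(x)\rangle=\|X(x)\|^2$.

Suppose that $\exp_x(ru)=-e_3$ with $r>0$. Since $X(-e_3)=0$, we have $\langle u,X(x)\rangle=0$. This forces $x=e_3$, and then $u=0$, which is impossible. So the south pole is outside the range of every $\Phi_r$ for the maximal monotone field $\bar A$.

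We next determine when $\Phi_r$ is a bijection. Recall that $M$ has *no focal points* iff every nonzero Jacobi field $Y$ along a geodesic, with $Y(0)=0$, satisfies $\langle Y(t),Y'(t)\rangle>0$ for all $t>0$.

If $\exp_p$ is a diffeomorphism, then $\varphi_p:=\frac12d^2(\cdot,p)$ is smooth. Moreover,

$$\operatorname{Hess}\varphi_p(Y(1),Y(1))=\langle Y(1),Y'(1)\rangle$$

for every Jacobi field $Y$ with $Y(0)=0$ along a geodesic starting at $p$. Consequently, $M$ is simply connected and has no focal points if and only if, for every $p$, the map $\exp_p$ is a diffeomorphism and $\operatorname{Hess}\varphi_p$ is positive definite.

**Theorem 3.6** *The following assertions are equivalent.*

(i) *$M$ is simply connected and has no focal points.*

(ii) *For every maximal monotone $A\in\mathcal X(M)$ and every $r>0$, the map $\Phi_r:G(A)\to M$ is a bijection.*

*When they hold, a monotone $A\in\mathcal X(M)$ is maximal if and only if $\Phi_1$ is onto.*

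*Proof* Assume (i), and let $p\in M$. The equation $\exp_x(ru)=p$ is equivalent to $ru=-\nabla\varphi_p(x)$. It has at most one solution in $G(A)$, by the last step of the proof of Theorem 3.5.

For existence, take $q$ in the relative interior of $D(A)$ and $a\in A(q)$, and put $h(v):=-\nabla\varphi_p(\gamma_v(1))/r$. All geodesics are minimal and $\varphi_p$ is convex. Hence, for $\|v\|=R$,

$$-r\langle h(v),\gamma_v'(1)\rangle\ge\varphi_p(\gamma_v(1))-\varphi_p(q)\ge\tfrac12R^2-R\,d(p,q).$$

Thus (3) holds for large $R$, and Lemma 3.3 provides a solution. This proves (ii). The last assertion of the theorem follows by applying (ii) to $\bar A$.

Assume (ii). The field with domain $\{p\}$ and value $T_pM$ is maximal monotone, so $\exp_p$ is injective for every $p$. By the Hopf–Rinow theorem, all geodesics are then minimal. Hence there are no conjugate points, and each $\exp_p$ is a diffeomorphism.

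Suppose that $\operatorname{Hess}\varphi_p(w,w)<0$ for some $p$ and $w$. Then $\varphi_p$ is concave on a short closed geodesic segment tangent to $w$. The restriction $A$ of $-\nabla\varphi_p$ to this segment is monotone, and $\Phi_1\equiv p$ on $G(A)$. This contradicts (ii) for $\bar A$. Therefore every $\operatorname{Hess}\varphi_p$ is positive semidefinite.

Finally, suppose that $\operatorname{Hess}\varphi_p(w,w)=0$ for some nonzero $w\in T_xM$. Then $x\ne p$, and $w$ lies in the kernel of the Hessian. So $w$ is orthogonal to the geodesic $\gamma$ from $p$ to $x$, whose tangent at $x$ is an eigenvector with eigenvalue $1$. The Jacobi field $Y$ with $Y(0)=0$ and $Y(1)=w$ has index form $\langle Y(1),Y'(1)\rangle=0$. Its extension by zero to $[-1,1]$ is not a Jacobi field. By the index lemma [19, Chap. 10], the Jacobi field $Z$ with $Z(-1)=0$ and $Z(1)=w$ satisfies $\langle Z(1),Z'(1)\rangle<0$. This means that $\operatorname{Hess}\varphi_{\gamma(-1)}(w,w)<0$, a contradiction. □

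## 4 Accretive Vector Fields on Riemannian Manifolds

Following [5], a field $A\in\mathcal X(M)$ is *$\alpha$-strongly accretive* iff

$$d(\exp_xru,\exp_yrv)\ge(1+\alpha r)\,d(x,y)\tag{7}$$

for all $(x,u),(y,v)\in G(A)$ and $r\ge0$. It is *accretive* iff this holds with $\alpha=0$. It has either property *locally at $z$* iff (7) holds for all $x,y$ in some neighbourhood of $z$ and all $r$ in some interval $[0,r_0]$ with $r_0>0$.

To allow for positive curvature, we measure distances by chords. Put $s_0(t):=t$ and, for $\kappa>0$,

$$s_\kappa(t):=\frac2{\sqrt\kappa}\sin\Big(\frac{\sqrt\kappa}2\min\{t,\pi_\kappa\}\Big).$$

Given tangent vectors $u$ and $v$, write

$$\omega:=\Big(\frac\kappa2\big(\|u\|^2+\|v\|^2\big)\Big)^{1/2}.$$

When $\omega=0$, the quotient $\omega^{-1}\sin\omega r$ is read as $r$.

**Definition 4.1** Let $A\in\mathcal X(M)$ and $\kappa,\alpha\ge0$. The field $A$ is called

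(a) *$\kappa$-accretive* iff, for all $(x,u),(y,v)\in G(A)$ and all $r\ge0$ with $\omega r<\pi/2$,

$$s_\kappa\big(d(\exp_xru,\exp_yrv)\big)\ge\cos(\omega r)\,s_\kappa(d(x,y));\tag{8}$$

(b) *$\alpha$-strongly $\kappa$-accretive* iff, for the same data,

$$s_\kappa\big(d(\exp_xru,\exp_yrv)\big)\ge\min\{g(d(x,y)),\,g(\pi_\kappa)\},\tag{9}$$

where

$$g(t):=s_\kappa(t)\cos\omega r+\alpha\,t\,s_\kappa'(t)\,\frac{\sin\omega r}{\omega}$$

and $g(\pi_0):=+\infty$.

For $\alpha=0$, inequality (9) is (8). For $\kappa=0$, it is (7).

The next lemma replaces the convexity of the distance function used in [5]. The geodesic that it produces need not be minimal, and this is what allows us to dispense with a bound on the injectivity radius. For the differential inequality in the proof, compare [18].

**Lemma 4.2** *Suppose that $K\le\kappa$, where $\kappa\ge0$. Let $x\ne y$, $u\in T_xM$, $v\in T_yM$ and $r>0$, and put $p:=\exp_xru$ and $q:=\exp_yrv$. Assume that $\omega r<\pi/2$ and*

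$$L:=d(p,q)+r(\|u\|+\|v\|)<\pi_\kappa.$$

*Then there is a geodesic $\sigma$ from $x$ to $y$, of length $l\le L$, with the following property. If $\beta:=\langle v,\sigma'(1)\rangle-\langle u,\sigma'(0)\rangle$ is nonnegative, then*

$$s_\kappa(d(p,q))\ge s_\kappa(l)\cos\omega r+\frac\beta l\,s_\kappa'(l)\,\frac{\sin\omega r}{\omega}.\tag{10}$$

*Proof* Let $w(r)$ be the initial velocity of a minimal geodesic from $p$ to $q$. Using Proposition 2.1(i), lift the path $t\mapsto(\gamma_u(t),\gamma_v(t))$ through $E$, starting from $w(r)$ and letting $t$ decrease. As long as the lift $w(t)$ exists, the function $\lambda(t):=\|w(t)\|$ is continuous. By the first variation formula, $|\lambda'|\le\|u\|+\|v\|$ wherever $\lambda>0$. Hence $\lambda\le L$, and $w(t)$ stays in a compact set on which $E$ is a local diffeomorphism. So the lift exists and is smooth on all of $[0,r]$. Put $\sigma:=\gamma_{w(0)}$. Then $l=\lambda(0)>0$ and $\lambda'(0)=\beta/l$.

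We claim that $\psi:=s_\kappa\circ\lambda$ satisfies

$$\psi''+\omega^2\psi\ge0\quad\text{wherever }\lambda>0.\tag{11}$$

Fix such a $t$ and parametrize $\gamma_{w(t)}$ by arclength $\tau\in[0,\lambda]$. Let $Y$ be the normal component of the variation field. Let $a$ and $b$ be the tangential components of $\gamma_u'(t)$ and $\gamma_v'(t)$. Then

$$\lambda'=b-a,\qquad a^2+\|Y(0)\|^2=\|u\|^2,\qquad b^2+\|Y(\lambda)\|^2=\|v\|^2.$$

The function $\rho(\tau):=\sqrt\kappa\tan(\sqrt\kappa(\tau-\lambda/2))$ is smooth on $[0,\lambda]$ and satisfies $\rho'=\kappa+\rho^2$. Since the endpoints move along geodesics, the second variation formula has no boundary terms, and

$$\begin{aligned}\lambda''&\ge\int_0^\lambda\big(\|Y'\|^2-\kappa\|Y\|^2\big)\,d\tau=\int_0^\lambda\big(\|Y'+\rho Y\|^2-(\rho\|Y\|^2)'\big)\,d\tau\\&\ge-\sqrt\kappa\tan(\sqrt\kappa\lambda/2)\,\big(\|Y(0)\|^2+\|Y(\lambda)\|^2\big).\end{aligned}$$

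Now $s_\kappa'(\lambda)=\cos(\sqrt\kappa\lambda/2)$, $s_\kappa''(\lambda)=-\kappa\psi/4$ and $(b-a)^2\le2(a^2+b^2)$. Therefore

$$\psi''=s_\kappa'(\lambda)\lambda''+s_\kappa''(\lambda)(\lambda')^2\ge-\frac\kappa2\,\psi\,\big(\|Y(0)\|^2+\|Y(\lambda)\|^2+a^2+b^2\big)=-\omega^2\psi,$$

which is (11).

Let $\beta\ge0$. As long as $\lambda>0$ on $[0,t]$, variation of constants and (11) give

$$\psi(t)\ge\psi(0)\cos\omega t+\psi'(0)\frac{\sin\omega t}\omega\ge\psi(0)\cos\omega r>0.$$

Hence $\lambda$ has no zero in $[0,r]$. Taking $t=r$ gives (10). □

**Theorem 4.3** *Let $\kappa,\alpha\ge0$ and $A\in\mathcal X(M)$. Suppose that $K\le\kappa$ and that at least one of the following conditions holds:*

(a) *$D(A)$ is totally convex, for instance $D(A)=M$;*

(b) *$\operatorname{inj}M\ge\pi_\kappa$.*

*Then $A$ is $\alpha$-strongly monotone if and only if it is $\alpha$-strongly $\kappa$-accretive. In particular, $A$ is monotone if and only if it is $\kappa$-accretive.*

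*Proof* Suppose that (9) holds. Let $\gamma$ be a short geodesic in $D(A)$ from $x$ to $y$, of length $l=d(x,y)\in(0,\pi_\kappa)$. For small $r$ the minimum in (9) is $g(l)$, and the two sides of (9) agree at $r=0$. Differentiating at $r=0$, we obtain

$$s_\kappa'(l)\,\frac{\langle v,\gamma'(1)\rangle-\langle u,\gamma'(0)\rangle}{l}\ge\alpha\,l\,s_\kappa'(l).$$

Since $s_\kappa'(l)>0$, this is (1) for short geodesics, and hence (1) holds for all geodesics in $D(A)$. This direction uses no hypothesis on $M$.

Conversely, let $A$ be $\alpha$-strongly monotone, and let $(x,u),(y,v)\in G(A)$ and $\omega r<\pi/2$. We may assume that $x\ne y$ and $r>0$. Define $p$, $q$ and $L$ as in Lemma 4.2.

If $L\ge\pi_\kappa$, then $\kappa>0$. From $\sqrt\kappa(\|u\|+\|v\|)/2\le\omega$ we get $\sqrt\kappa\,d(p,q)/2\ge\pi/2-\omega r$. Thus

$$s_\kappa(d(p,q))\ge\frac2{\sqrt\kappa}\cos\omega r=g(\pi_\kappa).$$

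If $L<\pi_\kappa$, let $\sigma$ be the geodesic given by Lemma 4.2. Under (a) it lies in $D(A)$. Under (b) it is the only minimal geodesic from $x$ to $y$, so again it lies in $D(A)$. Hence $\beta\ge\alpha l^2$, and (10) gives

$$s_\kappa(d(p,q))\ge g(l),\qquad\text{where }d(x,y)\le l<\pi_\kappa.$$

If $\kappa=0$, then $g$ is increasing. If $\kappa>0$, then $g$ is concave on $[0,\pi_\kappa]$, because $\sin(\sqrt\kappa t/2)$ and $t\cos(\sqrt\kappa t/2)$ are. In either case $g(l)\ge\min\{g(d(x,y)),g(\pi_\kappa)\}$. □

Taking $\kappa=0$ in case (b) recovers [5, Theorem 4.6(i)]. For everywhere defined fields we can combine Theorems 3.5 and 4.3. The *resolvent* of $A$ is

$$J_r(p):=\{x\in D(A):\exp_x(ru)=p\text{ for some }u\in A(x)\}.$$

**Corollary 4.4** *Suppose that $K\le\kappa$, where $\kappa\ge0$, and that $D(A)=M$.*

(i) *$A$ is maximal monotone if and only if it is $\kappa$-accretive and $\Phi_r$ is onto for every $r>0$.*

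(ii) *Let $A$ be maximal monotone, with $\|u\|\le b$ for all $(x,u)\in G(A)$. If $r>0$ and $\sqrt\kappa\,br<\pi/2$, then $J_r:M\to M$ is single-valued and Lipschitz continuous with constant $1/\cos(\sqrt\kappa\,br)$.*

*Proof* Only (ii) needs an argument. Since $\omega\le\sqrt\kappa\,b$, inequality (8) gives

$$\cos(\sqrt\kappa\,br)\,s_\kappa(d(x,y))\le s_\kappa(d(p,q))\quad\text{for }x\in J_r(p),\ y\in J_r(q).$$

So $J_r$ is single-valued and continuous. As $s_\kappa(t)/t\to1$ when $t\to0$, its pointwise Lipschitz constant is at most $1/\cos(\sqrt\kappa\,br)$ everywhere. The global bound follows along minimal geodesics. □

*Example 4.1* Inequality (8) is sharp for every admissible $r$. Let $X$ be the rotation field of Example 3.1 on the whole unit sphere, so that $\kappa=1$. For $0<\theta<\pi/2$ put $x_\pm:=(\cos\theta,0,\pm\sin\theta)$. Then $\omega=\cos\theta$ and

$$\exp_{x_\pm}(rX(x_\pm))=x_\pm\cos\omega r+e_2\sin\omega r.$$

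Since $s_1\circ d$ is the Euclidean distance in $\mathbb R^3$, equality holds in (8). At $\omega r=\pi/2$ the two images coincide. Letting $\theta\to0$ shows that the constant and the bound on $r$ in Corollary 4.4(ii) are also optimal. The failure of uniqueness for this field was observed in [14].

We now turn to the converse of Theorem 4.3. Part (i) of the next lemma is a smooth case of [5, Theorem 4.3(ii)]. We include its proof because the uniformity in $x$ and $y$ is essential here.

**Lemma 4.5**

(i) *Let $A\in\mathcal X(M)$ be the restriction of a smooth vector field $X$ on $M$. If $A$ is $\alpha$-strongly monotone with $\alpha>0$, then it is locally $(\alpha/2)$-strongly accretive at each point of $D(A)$.*

(ii) *Let $e,w\in T_xM$ be orthonormal, and let $\lambda>0$ and $\kappa\ge0$. Suppose that for each $\varepsilon>0$ there is a smooth vector field $X_\varepsilon$ with $X_\varepsilon(x)=\lambda e$ and $\nabla_wX_\varepsilon=\varepsilon w$, whose restriction to some segment $\gamma_w([0,\delta])$, $\delta>0$, is $\kappa$-accretive. Then $K(e,w)\le\kappa$.*

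*Proof* (i) Let $z\in D(A)$. The function

$$\Delta(r,x,y):=d^2\big(\exp_xrX(x),\exp_yrX(y)\big)$$

is smooth near $(0,z,z)$. It vanishes on $\{x=y\}$ together with its first derivatives in $(x,y)$, and hence so does $\partial_r^2\Delta$. Thus $|\partial_r^2\Delta|\le2c\,d^2(x,y)$ near $(0,z,z)$, for some constant $c$. For $x,y\in D(A)$ near $z$, the first variation formula and (1) give $\partial_r\Delta(0,x,y)\ge2\alpha\,d^2(x,y)$. Therefore

$$\Delta(r,x,y)\ge(1+2\alpha r-cr^2)\,d^2(x,y)\ge(1+\alpha r/2)^2d^2(x,y)$$

for all $r$ in an interval $[0,r_0]$ independent of $x$ and $y$.

(ii) Apply (8) at the points $x$ and $\gamma_w(t)$, divide by $t$, and let $t\downarrow0$. We obtain

$$\|Y_\varepsilon(r)\|\ge\cos(\sqrt\kappa\lambda r)\quad\text{whenever }r\ge0\text{ and }\sqrt\kappa\lambda r<\pi/2,$$

where $Y_\varepsilon$ is the Jacobi field along $\gamma_{\lambda e}$ with $Y_\varepsilon(0)=w$ and $Y_\varepsilon'(0)=\varepsilon w$. Letting $\varepsilon\to0$ gives the same inequality for $Y_0$. Since $\|Y_0(r)\|^2=1-\lambda^2K(e,w)r^2+O(r^3)$, the conclusion follows. □

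**Theorem 4.6** *For each $\kappa\ge0$, the following assertions are equivalent.*

(i) *$K\le\kappa$ and $\operatorname{inj}M\ge\pi_\kappa$.*

(ii) *Every monotone $A\in\mathcal X(M)$ is $\kappa$-accretive.*

(iii) *Every $A\in\mathcal X(M)$ that is locally accretive at each point of $D(A)$ is $\kappa$-accretive.*

*Proof* Theorem 4.3 shows that (i) implies (ii). The differentiation at $r=0$ in its proof shows that a locally accretive field is monotone, so (ii) implies (iii).

Assume (iii). Let $\sigma$ be a normalized minimal geodesic defined on a compact interval. Let $X$ be a smooth vector field along $\sigma$ such that $\langle\nabla_{\sigma'}X,\sigma'\rangle$ is a positive constant $\varepsilon$. The image of $\sigma$ is a closed, weakly convex, embedded arc, and every geodesic in it is a reparametrized piece of $\sigma$. Hence $X$ defines an $\varepsilon$-strongly monotone element of $\mathcal X(M)$, which extends smoothly to $M$. By Lemma 4.5(i) and (iii), this element is $\kappa$-accretive. We use this observation twice.

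Given orthonormal $e,w\in T_xM$, take a short initial segment $\sigma$ of $\gamma_w$. Let $X(\sigma(t)):=e(t)+\varepsilon t\sigma'(t)$, where $e(t)$ is the parallel extension of $e$. Lemma 4.5(ii) gives $K(e,w)\le\kappa$. Thus $K\le\kappa$.

Suppose now that $i:=\operatorname{inj}M<\pi_\kappa$. Choose a point $p$ whose injectivity radius $\ell$ satisfies $2\ell<\pi_\kappa+i$. Then $\ell<\pi_\kappa$. By Proposition 2.1(ii), there is a normalized geodesic $c:[-\ell,\ell]\to M$ with $c(\pm\ell)=p$. Put $\delta:=i/2$ if $i>0$, and let $\delta>0$ be sufficiently small if $i=0$. In either case $c|_{[-\delta,\delta]}$ is minimal and $0<\ell-\delta<\pi_\kappa/2$. On this segment define

$$X(c(t)):=\frac{\ell-\delta}{\delta}\,t\,c'(t).$$

The points $x:=c(-\delta)$ and $y:=c(\delta)$ are distinct, but $\exp_xX(x)=p=\exp_yX(y)$. Moreover, $\omega=\sqrt\kappa(\ell-\delta)<\pi/2$. So (8) fails for $r=1$, a contradiction. □

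*Remark 4.7* For $\kappa=0$, assertion (i) says that $M$ is a Hadamard manifold. Hence the question in [5, Remark 4.7] has a negative answer on every complete manifold that is not Hadamard. The fields used in the proof are locally strongly accretive, so the same is true of the version of the question for strong accretivity.

## 5 Singularities of Strongly Monotone Vector Fields

Estimate (6) is the analogue of a classical bound for the Yosida approximation [2]. It lets us follow the norms of the values of $A$ along an iteration, as is done for single-valued Lipschitz fields in [5, Theorem 5.1]. In this way the existence theorem of [6] for strongly monotone fields extends to every complete manifold.

**Corollary 5.1** *Let $A\in\mathcal X(M)$ be maximal monotone and $\alpha$-strongly monotone, where $\alpha>0$. Then there is a unique $x^*$ with $0\in A(x^*)$. Given $(x_0,u_0)\in G(A)$ and $r_n>0$ with $\sum_nr_n=\infty$, there are $(x_n,u_n)\in G(A)$ such that*

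$$\exp_{x_{n+1}}(r_nu_{n+1})=x_n,\qquad\gamma_{r_nu_{n+1}}([0,1])\subset D(A),$$

*and every such sequence satisfies*

$$d(x_n,x^*)\le\frac{\|u_0\|}\alpha\prod_{j<n}(1+\alpha r_j)^{-1}\longrightarrow0.$$

*Proof* The sequence exists by Theorem 3.4, and (6) gives $(1+\alpha r_n)\|u_{n+1}\|\le\|u_n\|$. Hence $\|u_n\|\le\|u_0\|\prod_{j<n}(1+\alpha r_j)^{-1}\to0$, and

$$d(x_n,x_{n+1})\le r_n\|u_{n+1}\|\le\frac{\|u_n\|-\|u_{n+1}\|}\alpha.$$

So $x_n$ converges to a point $x^*$ with $d(x_n,x^*)\le\|u_n\|/\alpha$. Since $G(A)$ is closed, $0\in A(x^*)$. Uniqueness follows from (1). □

## 6 Application to Convex Functions

The fields in the proof of Theorem 4.6 are defined on geodesic segments. One might hope that everywhere defined gradient fields remain accretive on a larger class of manifolds. We show that this is not so for manifolds with a suitable convex exhaustion. Let $\mathcal S$ denote the set of smooth functions on $M$ whose Hessian is positive definite everywhere.

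**Theorem 6.1** *Suppose that some $f\in\mathcal S$ has compact sublevel sets. Then $\nabla\varphi$ is accretive for every $\varphi\in\mathcal S$ if and only if $M$ is a Hadamard manifold.*

*Proof* Sufficiency is part of [5, Theorem 4.6]. Assume that all these gradients are accretive. The function $f$ has exactly one critical point $o$, which is a nondegenerate minimum. The sets $C_t:=\{f\le t\}$, $t\ge f(o)$, are totally convex. The flow of $-\nabla f$ shows that they, and $M$, are simply connected. It remains to prove that $K\le0$. Call $x$ *free* if every direction in $T_xM$ is the direction of $\nabla\varphi(x)\neq0$ for some $\varphi\in\mathcal S$.

*Step 1: $K\le0$ at every free point $x$.* Let $e,w\in T_xM$ be orthonormal. Choose $\varphi\in\mathcal S$ with $\nabla\varphi(x)=\lambda e$ and $\lambda>0$, and let $H$ be its Hessian at $x$. Fix $\varepsilon>0$ and, in normal coordinates $z$ at $x$, put $Q(z):=\frac12\langle(\varepsilon I-H)z,z\rangle$.

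For each small $\eta>0$ there is a smooth $\chi:M\to[0,1]$, equal to $1$ near $x$ and supported in $\{|z|<\eta\}$, such that

$$|z|\,|D\chi|+|z|^2|D^2\chi|\le\eta.$$

Indeed, take $\chi=\chi_0(T^{-1}\log(|z|/\eta))$ with $T$ large, where $\chi_0$ is a fixed smooth cutoff equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. On the support of $\chi$,

$$\operatorname{Hess}(\varphi+\chi Q)=(1-\chi)H+\chi\varepsilon I+O(\eta).$$

So $\varphi+\chi Q\in\mathcal S$ for small $\eta$. At $x$ its gradient is $\lambda e$ and its Hessian is $\varepsilon I$. Lemma 4.5(ii) gives $K(e,w)\le0$.

*Step 2: if $t\ge f(o)$ and $K\le0$ on $\{f<t\}$, then all points of $\{f<t+\delta\}$ are free for some $\delta>0$.* For $s\ge t$ put $W_s:=E^{-1}(C_s\times C_s)$. If $v\in W_s$, then $\gamma_v$ lies in $C_s$, where $\operatorname{Hess}f$ is uniformly positive definite. This bounds $\|v\|$, so $W_s$ is compact. It is also connected, because $v\in W_s$ implies $\tau v\in W_s$ for $\tau\in[0,1]$.

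For $v\in W_t$, the geodesic $\gamma_v$ is either constant or contained in a region where $K\le0$. Hence $E$ is a local diffeomorphism at $v$. It follows that $E:W_t\to C_t\times C_t$ is a covering map, and therefore a homeomorphism. By compactness, $E$ is a diffeomorphism on a neighbourhood of $W_t$, and this neighbourhood contains $W_s$ for some $s>t$. Consequently $d^2=\|E^{-1}\|^2$ is smooth on $\{f<s\}\times\{f<s\}$.

For $x,y\in C_t$, Hessian comparison shows that $\varphi_y:=\frac12d^2(\cdot,y)$ has positive definite Hessian at $x$. By compactness, there is $\delta>0$ such that this remains true for all $x,y\in U:=\{f<t+3\delta\}$.

Let $f(x)<t+\delta$, and let $e\in T_xM$ be a unit vector. For small $\lambda>0$, the point $y:=\exp_x(-\lambda e)$ lies in $U$, and $\nabla\varphi_y(x)=\lambda e$. Choose a smooth function $\chi$ that equals $1$ on $C_{t+2\delta}$ and is supported in $U$. Choose also a smooth convex function $\theta$ on $\mathbb R$ that vanishes on $(-\infty,t+\delta]$ and has positive derivative elsewhere. The Hessian of $\theta\circ f$ is positive semidefinite on $M$ and positive definite on $\{f>t+\delta\}$. Hence

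$$\varphi:=\chi\varphi_y+\Lambda\,\theta\circ f$$

belongs to $\mathcal S$ for large $\Lambda$. Since $\nabla\varphi(x)=\lambda e$, the point $x$ is free.

To conclude, consider the set of all $t\ge f(o)$ such that $K\le0$ on $\{f<t\}$. It is a closed interval containing $f(o)$. By Steps 1 and 2, it has no largest element. Thus $K\le0$ on $M$. □

*Remark 6.2* By a theorem of Greene and Wu [21], every complete noncompact manifold of positive sectional curvature carries a function $f\in\mathcal S$ with compact sublevel sets. On a simply connected manifold without focal points one can take $f=d^2(\cdot,p)$. Suppose that $M$ belongs to either class and has positive curvature somewhere. Then Theorem 6.1 yields $\varphi\in\mathcal S$ whose gradient is not accretive. By Lemma 4.5(i), applied on small closed balls, this gradient is locally accretive at every point. On these manifolds, therefore, the question of [5] has a negative answer even for smooth, everywhere defined gradient fields.
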